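# THE PRICE OF POOLING: WHAT POSITION BUCKETS CAN CERTIFY IN STREAMING DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SeqGuard ranks each detector score in a table shared by a bucket of positions, then bets on the ranks. Its guarantee assumes that faithful scores have one law throughout a bucket. We ask what the table certifies without that assumption, granting independent scores and unlimited calibration data. With buckets of width $b$, the worst-case false-alarm rate of a product of bets is $\alpha\max_k(b/k)^k$, whenever this is at most one. Other rules on the same ranks also pay. A rule valid for every width of an open-ended bucket has power at most $\alpha$ against i.i.d. p-values with a positive nonincreasing density there. If the width is known and the density is $\kappa p^{\kappa-1}$ from the start of the bucket, the optimal delay is asymptotic to $C_\kappa b^\kappa\log^{1-\kappa}(1/\alpha)$ as $\alpha\to0$ and $b/\log(1/\alpha)\to\infty$. Our main result is that, once pooling is paid for, optional stopping and tuning the bet in hindsight together cost only a constant. For independent nonnegative variables whose means sum to at most one, the best normalized wealth in hindsight obeys Ville's inequality up to a factor of 24. The factor is 2 if at most half the wealth is staked.

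## 1 INTRODUCTION

SeqGuard (Anonymous, 2026) monitors a language model's output for hallucinations. It converts scores to p-values, multiplies bets on them, and interrupts when the product reaches $1/\alpha$. Faithful scores drift with position, so its calibration tables are indexed by the buckets
$$\{1\},\ \{2\},\ \{3\},\ \{4,5\},\ \{6\text{–}8\},\ \{9\text{–}12\},\ \{13+\}.$$
Its analysis assumes that there is no drift inside a bucket. For long outputs, nearly all of the length-independent guarantee rests on this assumption for the last bucket.

A pooled table describes only the *average* law of its positions. It therefore gives a bucket one shared budget of suspicious scores, and a faithful output may spend that budget early. We quantify what this costs and construct a monitor that accounts for it.

**Contributions.** All results assume independent scores and exactly known pooled tables. **(1)** We find the sharp false-alarm inflation of product rules, and give a faithful stream that SeqGuard always interrupts (§3.2). **(2)** We prove a maximal inequality for a shared budget. It allows the bet to be re-optimized in hindsight at every checkpoint, with no factor that grows with length (§3.3). **(3)** We prove a delay lower bound for every valid monitor. It is attained to first order in long buckets, for bounded and power-law alternatives that begin at the bucket's first position (§4).

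## 2 RELATED WORK

**Delay under false-alarm control.** Itkin (2026) applies Lorden's bound to hallucination onset. Saha & Ramdas (2026) obtain delays logarithmic in the onset and in $1/\alpha$ for i.i.d. pre-change data. Kuang & Xia (2026) study the limits imposed by a finite calibration sample. The obstruction studied here persists with unlimited data.

**Average validity.** P-values and e-values that are valid only on average are called *compound* (Armstrong, 2022; Ignatiadis et al., 2024; Barber & Samworth, 2025). That literature mainly concerns multiple testing of a complete batch. Our use of the AM–GM inequality for unequal means follows Hoeffding (1963). The clipped likelihood ratio in §4 follows the idea of Huber (1965).

**Betting in hindsight.** Wang & Zhao (2003) conjectured that, at a fixed sample size, the best constant bet in hindsight obeys Markov's bound. Ming et al. (2026) proved this using demi-supermartingales. Our Lemma 1 is a version of their argument, and we claim no novelty for the fixed-time case. Time-uniform results usually mix over bets and lose a factor that grows with the sample size (Cover, 1991; Orabona & Jun, 2024). To our knowledge, a constant-factor, time-uniform bound under a shared budget is new. The log-optimality argument behind Proposition 1 is standard (Honda & Takemura, 2010; Larsson et al., 2025).

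## 3 METHOD

### 3.1 Setting

Checkpoints are divided into consecutive finite buckets. On a faithful output the scores $s_t$ are independent, with continuous distribution functions $F_t$. With unlimited calibration outputs of a common length, the table of bucket $B$ is $\bar F_B=|B|^{-1}\sum_{t\in B}F_t$. The p-values $p_t=\bar F_B(s_t)$ then satisfy the following.

**Assumption 1** (Pooled null). *The $p_t$ are independent, and $\sum_{t\in B}\mathbb P(p_t\le u)=|B|u$ for every bucket $B$ and every $u\in[0,1]$.*

Every such sequence can occur: take $s_t=p_t$. A *monitor* is a possibly randomized stopping time $\tau$ for the p-values. It is *valid* if its probability of ever flagging is at most $\alpha\in(0,1)$ under every law satisfying Assumption 1.

A *calibrator* is a nonincreasing function $e\ge0$ with $\int_0^1e\le1$. Under Assumption 1,
$$\sum_{t\in B}\mathbb E\,e(p_t)\le |B|.\tag{1}$$
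We use Ville's inequality (Ville, 1939): a nonnegative martingale starting at 1 reaches $y$ with probability at most $1/y$.

### 3.2 From a pooled table to a certificate

Let $W_t=\prod_{s\le t}e(p_s)$ and $\Gamma_b=\max_{1\le k\le b}(b/k)^k$.

**Theorem 1** (Sharp inflation). *Under Assumption 1, with bucket widths at most $b$,*
$$\mathbb P\Big(\sup_tW_t\ge1/\alpha\Big)\le\Gamma_b\,\alpha.$$
*If $\Gamma_b\alpha\le1$, equality holds for a single bucket of width $b$, some calibrator and some null. Multiplying $W_t$ by $(k/|B|)^k$, where $t$ is the $k$th position of its bucket $B$, restores the bound $\alpha$.*

SeqGuard's widths 2, 3 and 4 give factors 2, 3 and 4. For wide buckets, $\log\Gamma_b\sim b/\mathrm e$. The failure also occurs for SeqGuard's own calibrator, $e(p)=\frac19\sum_{\kappa\in\{0.1,\dots,0.9\}}\kappa p^{\kappa-1}$.

**Example 1.** *With this calibrator, one detector and SeqGuard's buckets, there is a pooled null on 348 checkpoints under which $W_{54}>100$ surely. The false-alarm rate is 1 at every $\alpha\ge0.01$.*

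In this example, scores simply improve with position in the last bucket. It violates SeqGuard's assumption of one law per bucket, and shows that the assumption cannot be dropped.

### 3.3 Anytime validity with hindsight bets

Fix a bucket of width $b$, number its positions from 1, and put $X_t=e(p_t)/b$. By (1), the means of the $X_t$ sum to at most one. After $k$ checkpoints the whole budget may have been spent, so their average mean may be $1/k$. This suggests the statistic
$$S_k=\max_{0\le\theta\le\bar\theta}\ \prod_{t\le k}\big(1-\theta+\theta kX_t\big).\tag{2}$$
Here $\theta$ is the fraction of wealth staked. It is chosen anew at each $k$, after seeing the data, by maximizing a concave log-wealth.

**Theorem 2** (Hindsight Ville inequality). *Let $X_1,X_2,\dots$ be a finite or infinite sequence of independent nonnegative variables with $\sum_t\mathbb EX_t\le1$. For every $\bar\theta\in(0,1]$,*
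$$\mathbb P\Big(\sup_kS_k\ge1/\alpha\Big)\le\min\Big\{\frac1{1-\bar\theta},\,24\Big\}\,\alpha .$$

The *hindsight monitor* takes $\bar\theta=1$ and flags when $S_k\ge24/\alpha$. It is valid by Theorem 2. To monitor several buckets, divide $\alpha$ among them.

The analogous statement without a shared budget is false. For i.i.d. bets $e_t$ of mean one and positive finite variance, the law of the iterated logarithm gives
$$\sup_k\max_{\theta\le1/2}\prod_{t\le k}(1-\theta+\theta e_t)=\infty\quad\text{almost surely}.$$

The proof (Appendix A.2) uses the unspent budget, which discounts the wealth at early stopping times. The discount is strong enough to replace the two parameters, time and stake, by a mixture of paths along which both increase. On each path the tilted laws are stochastically ordered, and this order does the work of a filtration.

For a threshold bet $e=\mathbf 1\{p\le u\}/u$, let $N_k$ count the p-values at most $u$. When $N_k>bu$ and $\bar\theta=1$, we have $\log S_k=k\,\mathrm{kl}(N_k/k,\,bu/k)$, where $\mathrm{kl}$ is binary relative entropy. So under a shared budget, Hoeffding's relative-entropy bounds hold for all $k$ at once, up to a constant.

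No e-value that uses only the budget grows faster, at any time or against any i.i.d. alternative with a logarithmic moment.

**Proposition 1** (Simultaneous log-optimality). *Let $E(X_1,\dots,X_k)\ge0$ have mean at most one under every law allowed in Theorem 2. If the $X_t$ are instead i.i.d. from a law $Q$ on $[0,\infty)$ with $\mathbb E_Q\log(1+X_1)<\infty$, then $\mathbb E_Q\log E\le\mathbb E_Q\log S_k$ for $\bar\theta=1$.*

## 4 RESULTS ON DELAY

### 4.1 A lower bound for every valid monitor

Under the alternative $\mathbb Q$, a hallucination begins at position 1 of a bucket of width $b$. From there on the p-values are i.i.d., with a positive nonincreasing density $q$ on $(0,1)$. Earlier p-values are independent and uniform. The event $\{\tau\le k\}$ includes flags before the bucket. Write $L=\log(1/\alpha)$.

For $1\le k<b$, let $c\in(0,1]$ be the unique number for which $g=\min\{q/c,\ b/k\}$ integrates to one. Set
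$$f=\frac qg=\max\Big\{c,\frac kbq\Big\},\qquad J_k=k\,\mathbb E_q\log f,\qquad\sigma_k^2=k\operatorname{Var}_q(\log f).$$

**Theorem 3** (Delay bounds). *Every valid monitor satisfies*
$$\mathbb Q(\tau\le k)\le\alpha+\int_0^1(kq-b)_+ .\tag{3}$$
*Suppose $J_k$ and $\sigma_k$ are finite. If $J_k<L$, every valid monitor also satisfies*
$$\mathbb Q(\tau\le k)\le\exp\Big(-\frac{L-J_k}2\Big)+\frac{4\sigma_k^2}{(L-J_k)^2}.\tag{4}$$
*If $J_k>L+\log24$, the hindsight monitor with calibrator $(f-c)/\int(f-c)$ satisfies*
$$\mathbb Q(\tau>k)\le\frac{\sigma_k^2}{(J_k-L-\log24)^2}.\tag{5}$$

Bounds (3) and (4) also hold at a later onset in the bucket. In that case $k$ is counted from the onset, and $b$ is the number of positions remaining.

### 4.2 Open-ended and long buckets

**Corollary 1** (Open-ended bucket). *If one monitor is valid for every width of the last bucket, then $\mathbb Q(\tau<\infty)\le\alpha$ for every alternative above whose onset lies in that bucket.*

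Thus length-independence, an open-ended pooled bucket and unrestricted drift together leave no power in that bucket. When the width is known, the price is delay.

**Corollary 2** (Optimal delay). *Fix $q$, and let $\alpha\to0$ with $b/L\to\infty$. Put*
$$k^*=\begin{cases}b/\|q\|_\infty,& q\text{ bounded and not uniform},\\[4pt]\Big(\dfrac{\kappa L}{(1-\kappa)^2}\Big)^{1-\kappa}\Big(\dfrac b\kappa\Big)^{\kappa},& q(p)=\kappa p^{\kappa-1},\ 0<\kappa<1.\end{cases}$$
*For each fixed $\varepsilon\in(0,1)$, every sequence of valid monitors has $\mathbb Q(\tau\le(1-\varepsilon)k^*)\to0$. The hindsight monitor, with a calibrator depending on $q,b,\alpha,\varepsilon$, has $\mathbb Q(\tau\le(1+\varepsilon)k^*)\to1$.*

The power densities are the alternatives on which SeqGuard bets. At $\kappa=1/2$ the optimal delay is $2\sqrt{bL}$, compared with order $L$ when there is no drift.

The memoryless rule that flags when $p_t\le\alpha/b$ is also valid, by a union bound. Its waiting time has scale $(b/\alpha)^\kappa$. Accumulating evidence therefore improves the dependence on $\alpha$, but cannot improve the power of $b$.

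## 5 DISCUSSION AND LIMITATIONS

**Scope.** The lower bounds concern monitors that see only pooled p-values. Separate tables for each position, or a justified bound on drift, can avoid them. Allowing dependence enlarges the null, so the lower bounds persist. The validity results require independence and do not cover finite-table error.

**Random lengths.** Suppose the length $T$ has finite mean and is independent of the scores. Position $t$ then enters its table with weight $w_t\propto\mathbb P(T\ge t)$, normalized to sum to one over the bucket. If the weights are known, Theorem 2 applies to $X_t=w_te(p_t)$, even in an infinite bucket.

**The constant.** For $\bar\theta=1$, the best constant in Theorem 2 is at least 1, as $X_1\in\{0,1/\alpha\}$ with mean one shows. We have not determined whether it equals 1.

## 6 CONCLUSION

For independent scores, a pooled table certifies a budget for a whole bucket. Protecting against an early use of that budget forces delays polynomial in the bucket width for the alternatives studied here. The same protection covers optional stopping and hindsight choice of the stake, up to a universal constant.

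## A PROOFS

### A.1 Proof of Theorem 1 and Example 1

Let $m_t=\mathbb Ee(p_t)$ and $\widetilde W_t=\prod_{s\le t}e(p_s)/m_s$, reading a factor as 1 if $m_s=0$. This is a nonnegative martingale, and $W_t=\widetilde W_t\prod_{s\le t}m_s$ almost surely.

By (1) and AM–GM, the product of the $m_s$ over the first $k$ positions of $B$ is at most $(|B|/k)^k$. In particular it is at most 1 over a completed bucket. Hence $W_t\le(|B|/k)^k\widetilde W_t\le\Gamma_b\widetilde W_t$, and Ville's inequality gives both upper bounds.

For equality, let $k$ attain $\Gamma_b$ and put $u=\alpha^{1/k}$. The condition $\Gamma_b\alpha\le1$ gives $u\le k/b$. Make the first $k$ p-values uniform on $[0,k/b]$ and the others uniform on $[k/b,1]$. With $e=\mathbf 1\{p\le u\}/u$, we have $W_k=1/\alpha$ with probability $(bu/k)^k=\Gamma_b\alpha$.

For Example 1, note that $\sum\kappa=4.5$ and $\sum\kappa^2=2.85$. Weighted AM–GM gives $e(p)\ge\frac12p^{-11/30}\ge\frac12p^{-1/3}$. Make the first 12 p-values uniform, and make $p_{12+t}$ uniform on $((t-1)/336,\,t/336]$ for $1\le t\le336$. Assumption 1 holds. Using $n!\le \mathrm e\sqrt n\,(n/\mathrm e)^n$,
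$$W_{54}\ge2^{-54}\Big(\frac{336^{42}}{42!}\Big)^{1/3}=2^{-12}\Big(\frac{42^{42}}{42!}\Big)^{1/3}\ge2^{-12}\Big(\frac{\mathrm e^{41}}{\sqrt{42}}\Big)^{1/3}>100.\qquad\square$$

### A.2 Proof of Theorem 2

Let $C$ be the constant in the theorem. It suffices to prove $\mathbb P(\max_{k\le N}S_k>y)\le C/y$ for finite $N$, and then let $N$ increase and $y\uparrow1/\alpha$. Write $X=(X_1,\dots,X_N)$. An event is *increasing* if its indicator is a coordinatewise nondecreasing function of $X$.

**Lemma 1.** *Let $\Lambda_s$, indexed by a countable set of reals, be nonnegative, coordinatewise nondecreasing functions of $X$ with $\mathbb E\Lambda_s\le a$. Suppose $\mathbb E[\Lambda_s\mathbf 1_A]$ is nondecreasing in $s$ for every increasing event $A$. Then $\mathbb P(\sup_s\Lambda_s>y)\le a/y$.*

*Proof.* Take indices $s_1<\dots<s_m$. The events $A_i=\{\max_{j\le i}\Lambda_{s_j}>y\}$ are increasing. With $A_0=\varnothing$ and $s_0=s_1$,
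$$y\,\mathbb P(A_i\setminus A_{i-1})\le\mathbb E[\Lambda_{s_i}\mathbf 1_{A_i}]-\mathbb E[\Lambda_{s_i}\mathbf 1_{A_{i-1}}]\le\mathbb E[\Lambda_{s_i}\mathbf 1_{A_i}]-\mathbb E[\Lambda_{s_{i-1}}\mathbf 1_{A_{i-1}}].$$
Summing gives $y\,\mathbb P(A_m)\le a$. Now exhaust the index set. $\square$

**Step 1: ordered tilts.** Put $\mu_t=\mathbb EX_t$, and let $r_k=1-\sum_{t\le k}\mu_t\ge0$ be the unspent budget. For $\lambda\ge0$ define
$$M_k(\lambda)=\prod_{t\le k}\frac{1+\lambda X_t}{1+\lambda\mu_t},\qquad M_0=1.$$
This is nondecreasing in $X$. It is the density of a product law whose $t$th coordinate is tilted by $1+\lambda_tx$, where $\lambda_t=\lambda\mathbf 1\{t\le k\}$.

For $\lambda'\ge\lambda$, the ratio $(1+\lambda'x)/(1+\lambda x)$ is nondecreasing in $x$. Each tilted coordinate therefore increases stochastically with $\lambda_t$. Coupling the coordinates independently by their quantiles shows that, for every increasing event $A$,
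$$\mathbb E[M_k(\lambda)\mathbf 1_A]\ \text{ is nondecreasing in both }k\text{ and }\lambda.\tag{6}$$

For $0<\theta<1$ and $\lambda=k\theta/(1-\theta)$,
$$\prod_{t\le k}(1-\theta+\theta kX_t)=\rho_k(\theta)M_k(\lambda),\qquad\rho_k(\theta)=\prod_{t\le k}(1-\theta+\theta k\mu_t).\tag{7}$$
By continuity, the maximum in (2) is a supremum over rational $\theta\in(0,\bar\theta)$, for which $\lambda$ is rational. Since $1+z\le\exp z$,
$$\rho_k(\theta)\le\exp(-\theta kr_k)=\exp\big(-(1-\theta)\lambda r_k\big).\tag{8}$$

**Step 2: stakes at most $\bar\theta<1$.** For $\xi\ge0$, let $K(\xi,\lambda)$ be the largest $k\in\{0,\dots,N\}$ with $\lambda r_k\ge\xi$, or 0 if there is none. It is nondecreasing in $\lambda$. Define a measure $\eta$ on $[0,\infty)$ and a mixture $\Lambda_\lambda$ by
$$\eta(d\xi)=\delta_0(d\xi)+\bar\theta\,\mathrm e^{-(1-\bar\theta)\xi}d\xi,\qquad\Lambda_\lambda=\int M_{K(\xi,\lambda)}(\lambda)\,\eta(d\xi).$$
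The mass of $\eta$ is $1/(1-\bar\theta)$. By (6), Lemma 1 applies to $(\Lambda_\lambda)$ over positive rational $\lambda$, with $a=1/(1-\bar\theta)$.

Fix $k$ and $\theta\le\bar\theta$, take $\lambda$ as in (7), and put $x=\lambda r_k$. If $\xi\le x$, then $K=K(\xi,\lambda)$ satisfies $K\ge k$ and $\lambda r_K\ge\xi$. Since the $X_t$ are nonnegative,
$$M_K(\lambda)\ge M_k(\lambda)\prod_{k<t\le K}\frac1{1+\lambda\mu_t}\ge M_k(\lambda)\,\mathrm e^{-\lambda(r_k-r_K)}\ge M_k(\lambda)\,\mathrm e^{\xi-x}.$$
Integrating over $0\le\xi\le x$ and using (8),
$$\Lambda_\lambda\ge M_k(\lambda)\,\mathrm e^{-x}\Big(1+\int_0^x\bar\theta\,\mathrm e^{\bar\theta\xi}d\xi\Big)=M_k(\lambda)\,\mathrm e^{-(1-\bar\theta)x}\ge\rho_k(\theta)M_k(\lambda).$$
Thus $\max_kS_k\le\sup_\lambda\Lambda_\lambda$, which proves the bound with constant $1/(1-\bar\theta)$.

**Step 3: large stakes.** By Step 2, stakes $\theta\le4/5$ contribute probability at most $5/y$.

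The function $\log\rho_k$ is concave, with derivative $-kr_k\le0$ at zero, so it is nonincreasing. For $\theta\ge4/5$, the product in (7) is therefore at most $\rho_k(4/5)\sup_\lambda M_k(\lambda)$. Apply Lemma 1 to $M_k(\cdot)$ for each $k$ and take a union bound. Large stakes contribute at most $y^{-1}\sum_k\rho_k(4/5)$, so it remains to prove
$$\sum_{k=1}^N\rho_k(4/5)\le19.\tag{9}$$

Let $n$ be the largest integer in $[1,N]$ such that $r_i\ge\frac12(1-i/n)$ for all $1\le i\le n$. The value 1 qualifies, so $n$ exists.

For $k\le n$, (8) gives
$$\rho_k(4/5)\le\exp\Big(-\frac{2k(n-k)}{5n}\Big)\le\exp\Big(-\frac{\min\{k,n-k\}}5\Big).$$
These terms sum to at most $1+2/(\mathrm e^{1/5}-1)<10.1$.

Now let $n<k\le N$. Since $n+1$ does not qualify and $r_{n+1}\ge0$, some $i\le n$ has
$$r_i<\tfrac12\big(1-\tfrac i{n+1}\big)\le\tfrac12\big(1-\tfrac ik\big).$$
Put $z_t=\frac45(k\mu_t-1)$. Because $\sum_{i<t\le k}k\mu_t\le kr_i<(k-i)/2$, the average of $z_t$ over $i<t\le k$ is below $-2/5$. Also $\sum_{t\le k}z_t\le0$.

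The function $\phi(z)=z-\log(1+z)$ is nonnegative and convex, and it decreases on $(-1,0]$. By Jensen's inequality on $i<t\le k$,
$$\log\rho_k(4/5)=\sum_{t\le k}z_t-\sum_{t\le k}\phi(z_t)\le-(k-i)\,\phi(-2/5)\le-0.11\,(k-n).$$
These terms sum to at most $1/(\mathrm e^{0.11}-1)<8.7$. This proves (9), and the total constant is $5+19=24$. $\square$

### A.3 Proof of Proposition 1

Put $h_\theta(x)=1-\theta+\theta kx$. The function $\theta\mapsto\mathbb E_Q\log h_\theta(X_1)$ is concave and upper semicontinuous on $[0,1]$. Its maximum is finite and nonnegative, so a maximizer $h$ is positive $Q$-almost surely.

The directional derivatives towards $\theta=0$ and $\theta=1$ give $\mathbb E_Q[1/h]\le1$ and $\mathbb E_Q[kX_1/h]\le1$. Complete the measure $h^{-1}dQ$ to a probability law $P$ by adding mass at zero. Its mean is at most $1/k$, so $P^{\otimes k}$ is allowed in Theorem 2. Hence
$$\mathbb E_Q\Big[E\Big/\prod_{t\le k}h(X_t)\Big]\le\mathbb E_{P^{\otimes k}}E\le1 .$$
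Jensen's inequality and $S_k\ge\prod_{t\le k}h(X_t)$ finish the proof. $\square$

### A.4 Proof of Theorem 3

The integral of $\min\{q/c,b/k\}$ is continuous in $c$. It is at most 1 at $c=1$, tends to $b/k>1$ as $c\downarrow0$, and decreases strictly wherever it is below $b/k$. So $c$ exists and is unique.

Define a null $\mathbb P$ with independent p-values. Give the bucket's first $k$ positions density $g$, and its other positions density $(b-kg)/(b-k)$. Make all remaining p-values uniform. Assumption 1 holds, so $\mathbb P(\tau\le k)\le\alpha$. For a later onset, use the same construction on the remaining positions of the bucket.

Since $g\ge\min\{q,b/k\}$, the total variation distance between $q$ and $g$ is at most $\int(q-b/k)_+$. Summing over $k$ positions gives (3).

The log-likelihood ratio of $\mathbb Q$ to $\mathbb P$ through position $k$ is $Z=\sum_{t\le k}\log f(p_t)$. Under $\mathbb Q$ it has mean $J_k$ and variance $\sigma_k^2$. For $s=(L-J_k)/2$,
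$$\mathbb Q(\tau\le k)\le\alpha\,\mathrm e^{J_k+s}+\mathbb Q(Z>J_k+s)\le\mathrm e^{-s}+\sigma_k^2/s^2,$$
which is (4).

Finally, $g=b/k$ wherever $f>c$. Therefore
$$1=\int gf=c+\frac bk\int(f-c).$$
If $J_k>0$, then $c<1$, and $e=(f-c)/\int(f-c)$ is a calibrator. With $\theta=1-c$, we have $f=1-\theta+\theta(k/b)e$. So $\log S_k\ge Z$, and Chebyshev's inequality gives (5). $\square$

### A.5 Proof of Corollaries 1 and 2

For Corollary 1, fix $k$ and let $b\to\infty$ in (3). The integral vanishes by dominated convergence. Then let $k\to\infty$.

**Bounded densities.** For $k\le b/\|q\|_\infty$, (3) gives power at most $\alpha\to0$.

For the upper bound, we may assume $1+\varepsilon<\|q\|_\infty$. Take $k=\lfloor(1+\varepsilon)k^*\rfloor$, so that $b/k$ tends to a limit in $(1,\|q\|_\infty)$. Since $g\le b/k$, Pinsker's inequality gives
$$J_k\ge2k\Big(\int(q-b/k)_+\Big)^2=\Omega(b).$$
Since $kq/b\le f\le\max\{1,q\}$ and $\int q\log^2q<\infty$, we have $\sigma_k^2=O(b)$. Now (5) and $b/L\to\infty$ give the claim.

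**Power densities.** By continuity, some $u\in(0,1)$ solves
$$\frac bk=\frac{\kappa u^{\kappa-1}}{1-(1-\kappa)u^\kappa}.$$
Put $v=u^\kappa$. Direct integration shows that $c=1-(1-\kappa)v$ and $f(p)=c\max\{1,(u/p)^{1-\kappa}\}$. If $k/b\to0$, then $v\sim(\kappa k/b)^{\kappa/(1-\kappa)}\to0$.

Under $q$, the event $p\le u$ has probability $v$. Conditional on it, $\log(u/p)$ is exponential with rate $\kappa$. Hence
$$J_k=k\Big(\log c+\frac{1-\kappa}\kappa v\Big)\sim\frac{(1-\kappa)^2}{\kappa}kv,\qquad\sigma_k^2\le\frac{2(1-\kappa)^2}{\kappa^2}kv=O(J_k).$$
For fixed $x>0$ and $k=\lfloor xk^*\rfloor$, we have $k/b\to0$ and $J_k\sim x^{1/(1-\kappa)}L$. Apply (4) at $x=1-\varepsilon$ and (5) at $x=1+\varepsilon$. $\square$
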